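# Unit-Level Allocation Is Optimal When Only Some Jobs Are Predicted

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented schedulers use predicted job sizes to reduce total completion time, but predictions are costly and often cover only part of the workload. When a random fraction $w$ of the jobs is predicted, Benomar and Perchet (2024) placed the best competitive ratio between $(w+\sqrt2(1-w))^2$ and $2-w$. We close this gap: the optimal ratio is $(w+\sqrt2(1-w))^2$. A unit-level allocation attains it. This rule splits the machine between predicted and unpredicted jobs by head count and uses only a ranking of the predicted jobs. Its cost grows at most linearly with the prediction error, with no loss in consistency. Its worst case requires extreme inequality among job sizes. We use this fact to show that holding some predictions in reserve strictly beats every algorithm that obtains them all at the start.

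## 1 Introduction

Predictions increasingly guide the allocation of computing resources. A basic test case is scheduling jobs of unknown size on one machine to minimize total completion time. Without predictions, round robin costs at most twice the optimum, and no algorithm improves this factor (Motwani et al., 1994). With a correct prediction for every job, running the shortest job first is optimal.

Between these extremes lies the case in which predictions are affordable for only some jobs. Benomar and Perchet (2024) study it by predicting a uniformly random fraction $w$ of the jobs. They give algorithms with competitive ratio $2-w$ and prove a lower bound of

$$R(w):=\big(w+\sqrt2\,(1-w)\big)^2=2-w-(3-2\sqrt2)\,w(1-w).$$

Their work leaves three questions open. What is the optimal ratio? Can an algorithm that sees only a ranking tolerate errors in it? Must sensitivity to errors blow up as performance under correct predictions approaches its best value, as it does in their bound?

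We answer these questions with a rule that resembles one from the study of social programs. Shirali, Abebe, and Hardt (2024) show that a two-level rule can often replace individual prediction. A planner divides resources among units according to one aggregate statistic, and each unit allocates internally from coarse ordinal information. Inequality, measured by the Gini index, governs their comparison. We describe our scheduler in their terms, with the predicted jobs as one unit and the remaining jobs as another.

### 1.1 Our Results

An *individual-level allocation* (ILA) is any scheduler that sees the exact size of each predicted job. Our *unit-level allocation* (ULA) gives each unit a share of the machine proportional to its number of unfinished jobs. The predicted unit follows its ranking, and the other unit runs round robin.

**The Optimal Ratio.** With a correct ranking, ULA has ratio at most $R(w)$ for every number of jobs. No ILA does better as the number of jobs grows (Theorem 4.5). ULA is deterministic and has no parameters.

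**Extension to Imperfect Predictions.** We bound the extra cost of ULA linearly in the error of predicted sizes, and also in the error of a predicted ranking (Theorem 5.1). Table 1 compares the guarantees. A change inside the predicted unit protects against arbitrary errors (Theorem 5.2).

| Algorithm | Information used | Ratio with correct predictions | Factor on $n\times(\ell_1\text{ error})$ |
|---|---|---|---|
| Benomar and Perchet (2023) | sizes | $2-w^2$ | not analyzed |
| Benomar and Perchet (2024), CRRR | ranking | $2-w$ | left open |
| Benomar and Perchet (2024), Switch with $\theta\in(0,1]$ | sizes | $2-w+\theta w(1-w)$ | $w+4(1-w)/\theta$ |
| **ULA** | ranking | $R(w)$, optimal | $w+2(1-w)$ |

*Table 1: Guarantees for a large number $n$ of jobs.*

**Extension to the Timing of Predictions.** For $0<w<1$, the ratio of ULA approaches $R(w)$ only if the Gini index of the job sizes approaches one (Corollary 6.2). The difficulty then comes from a small fraction of very long jobs, which reveal themselves by outlasting the others. Reserving a few predictions for them gives a ratio strictly below $R(w)$ (Theorem 6.3).

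**Summary.** When the predicted jobs are chosen in advance, head counts and one ranking capture the entire worst-case value of prediction on large workloads. Choosing when to predict can add further value.

### 1.2 Related Work

The closest work is Benomar and Perchet (2024). The model, the lower bound $R(w)$, and the distribution behind it are theirs. Our main contribution is the matching upper bound.

Sharing a machine in proportion to remaining weight is known from scheduling with precedence constraints (Lassota et al., 2023; Jäger and Warode, 2024). ULA is that rule when the predicted ranking is read as a chain. Those works compare the rule with the best schedule that respects the chains. We compare it with the unconstrained optimum when the chain is a random sample. Appendix A discusses further related work.

## 2 Our Model

There are $n\ge2$ jobs, all available at time zero. One machine serves them at rates that sum to at most one. Job $j$ finishes once it has received $x_j>0$ units of service. For the analysis, we index the jobs so that $x_1\ge\dots\ge x_n$. The scheduler does not see this indexing. The *cost* of a schedule is the sum of its completion times, which equals the time integral of the number of unfinished jobs.

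**Benchmarks.** Define

$$T(x)=\sum_j x_j,\qquad P(x)=\sum_{i<j}\min\{x_i,x_j\}=\sum_j(j-1)x_j.$$

Running the shortest job first minimizes the number of unfinished jobs at every time. Round robin serves all unfinished jobs equally. Their costs are

$$\mathrm{OPT}=P+T=\sum_j jx_j,\qquad \mathrm{RR}=2P+T.$$

**Inequality.** The Gini index of the sizes is $G=\sum_{i,j}|x_i-x_j|/(2nT)$. Since $|a-b|=a+b-2\min\{a,b\}$,

$$\mathrm{OPT}=\tfrac12\big(n(1-G)+1\big)\,T.\tag{1}$$

**Partial Predictions.** A uniformly random set $K$ of $B$ jobs is predicted, and $U$ denotes the other jobs. Write $w=B/n$ and $v=1-w$. The size of a job in $U$ is learned only when it finishes. Predictions are correct everywhere except in Section 5.

**Individual-Level Allocation (ILA).** An ILA is any scheduler, possibly randomized, that is given $K$ and the sizes of the jobs in $K$.

**Unit-Level Allocation (ULA).** The units are $K$ and $U$. At each moment, a unit receives a share of the machine proportional to its number of unfinished jobs. Unit $U$ spends its share on round robin. Unit $K$ runs its jobs one at a time, from predicted shortest to predicted longest. We write $\mathrm{ULA}^*$ for the cost when this order is correct.

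**Definition 2.1 (Competitive ratio).** The ratio of a scheduler is $\sup_x\mathbb E[\text{cost}]/\mathrm{OPT}$, where the expectation is over $K$ and the scheduler's coins. Let $r^*(n,B)$ be the infimum of this ratio over all ILAs.

## 3 Illustrating the Key Idea

Allocation by head count lets us study each unit separately. To see this, consider any number of units with any internal schedulers. Let $n_k(s)$ be the number of unfinished jobs in unit $k$ after it has received $s$ units of machine time. On a machine of its own, the unit would incur cost $L_k=\int_0^\infty n_k(s)\,ds$.

Define *virtual time* $t$ to advance at rate one over the total number of unfinished jobs. Let $W_k(t)$ be the machine time that unit $k$ has received by virtual time $t$. We call $W_k$ its *service curve* and put $N_k(t)=n_k(W_k(t))$.

**Lemma 3.1 (Cost as a squared norm).** *The service curve of a unit does not depend on the other units. With the convention $1/0=\infty$,*

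$$W_k(t)=\int_0^tN_k=\sup\Big\{s:\int_0^s\frac{du}{n_k(u)}\le t\Big\}.\tag{2}$$

*Moreover, $\int_0^\infty N_k^2=L_k$, and the total cost is $\int_0^\infty(\sum_kN_k)^2$. In particular, $\sqrt{\text{cost}}\le\sum_k\sqrt{L_k}$.*

*Proof.* Let $N=\sum_kN_k$. During virtual time $dt$, real time advances by $N\,dt$, and unit $k$ receives a fraction $N_k/N$ of it. Hence $dW_k=n_k(W_k)\,dt$. This gives (2) and $\int N_k^2\,dt=\int n_k(W_k)\,dW_k=L_k$. The cost accrued in the same interval is $N^2dt$. The last claim is the triangle inequality in $L^2$. ∎

Under round robin, every unfinished job of $U$ has received service $t$ at virtual time $t$. So $N_U(t)=|\{i\in U:x_i>t\}|$. Expanding the square gives, for any scheduler inside $K$,

$$\text{cost}=L_U+L_K+2\sum_{i\in U}W_K(x_i).\tag{3}$$

Lemma 3.1 already explains the formula for $R$. We have $\mathbb EL_K\le w^2P+wT$ and $\mathbb EL_U\le2v^2P+vT$. For $0<w<1$, apply $(\sqrt a+\sqrt b)^2\le a/\lambda+b/(1-\lambda)$ with $\lambda=w/\sqrt{R(w)}$. This gives $\mathbb E\,\mathrm{ULA}^*\le R(w)P+(1+\sqrt2)T$. By (1),

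$$\frac{\mathbb E\,\mathrm{ULA}^*}{\mathrm{OPT}}\le R(w)+\frac{3}{n(1-G)+1}.$$

The last term vanishes as $n$ grows unless inequality is extreme. A competitive ratio must also cover that case, so we need a finer argument.

## 4 Optimality of Unit-Level Allocation

We bound the cost of ULA from above and the cost of every ILA from below, and then compare the bounds.

### 4.1 Upper Bounding the Cost of ULA

By (3), it remains to control the service curve of $K$. We first bound it by an expression that is linear in the sizes. Write $a_+=\max\{a,0\}$.

**Lemma 4.1 (Linear bound on service).** *Suppose a unit runs its jobs one at a time. Let $z_k$ be the size of the job that runs while $k$ of its jobs remain. For all $s,t\ge0$,*

$$W(t)\le st+\sum_k z_k\Big(1-\frac sk\Big)_+.$$

*Equality holds when $s$ is the unit's head count $N(t)$.*

*Proof.* We have $\int_0^tN\le st+\int_0^\infty(N-s)_+$. Equality holds at $s=N(t)$ because $N$ is nonincreasing. Finally, $N$ equals $k$ for a virtual duration of $z_k/k$. ∎

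Next, we let each job of a fixed set take one turn as the unpredicted job.

**Lemma 4.2 (Leave-one-out inequality).** *Let $z_1\ge\dots\ge z_m>0$. Let $W_{-i}$ be the service curve of a unit that runs all these jobs except job $i$, shortest first. Then*

$$\sum_{i=1}^mW_{-i}(z_i)\le\sum_{j=1}^m(\sqrt2\,j-1)z_j=\sqrt2\,P(z)+(\sqrt2-1)\,T(z).$$

*Proof.* When $i$ is left out, job $j$ runs with $j-1$ jobs remaining if $i<j$, and with $j$ remaining if $i>j$. For any $s_1,\dots,s_m\ge0$, Lemma 4.1 therefore gives $\sum_iW_{-i}(z_i)\le\sum_jf_jz_j$, where

$$f_j=s_j+\sum_{i<j}\Big(1-\frac{s_i}{j-1}\Big)_++\sum_{i>j}\Big(1-\frac{s_i}{j}\Big)_+.\tag{4}$$

Choose $s_i=(i-\frac12)/\sqrt2$. Every term of the first sum is positive, and $\sum_{i<j}(i-\frac12)=(j-1)^2/2$. So the first sum equals $(j-1)(1-\frac1{2\sqrt2})$.

The value of a convex function at $i-\frac12$ is at most its integral over $[i-1,i]$. So the second sum is at most

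$$\int_j^\infty\Big(1-\frac u{\sqrt2\,j}\Big)_+du=j\Big(\frac3{2\sqrt2}-1\Big).$$

Adding the three contributions gives $f_j\le\sqrt2\,j-1$. ∎

**Proposition 4.3.** *For every $n$, $B$, and $x$,*

$$\mathbb E\,\mathrm{ULA}^*\le R(w)\,\mathrm{OPT}-(3-2\sqrt2)\,v^2\,T.$$

*Proof.* If $B=n$, ULA is optimal. Otherwise, draw $i$ uniformly from $U$. Then $J=K\cup\{i\}$ is a uniform set of size $B+1$, and $i$ is uniform in $J$. Let $z$ list the sizes in $J$ in decreasing order. Then

$$\mathbb E\Big[2\sum_{i\in U}W_K(x_i)\Big]=\frac{2(n-B)}{B+1}\;\mathbb E\sum_{i=1}^{B+1}W_{-i}(z_i).\tag{5}$$

A uniform set of size $m$ contains a given job with probability $m/n$ and a given pair with probability $m(m-1)/(n(n-1))$. We apply this to $K$, $U$, and $J$. By (3), (5), and Lemma 4.2,

$$\mathbb E\,\mathrm{ULA}^*\le\frac{B(B-1)+2\sqrt2B(n-B)+2(n-B)(n-B-1)}{n(n-1)}\,P+\big(1+2(\sqrt2-1)v\big)T.$$

The coefficient of $P$ equals $\big(nR(w)-(2-w)\big)/(n-1)$. This is at most $R(w)$ because $R(w)\le2-w$. Since $R(w)=(1+(\sqrt2-1)v)^2$, the coefficient of $T$ equals $R(w)-(3-2\sqrt2)v^2$. ∎

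### 4.2 Lower Bounding the Cost of ILA

Benomar and Perchet (2024) state the following bound as a supremum over $n$. We need it as a limit, so Appendix B gives a short proof using their distribution.

**Proposition 4.4.** *If $B_n/n\to w$, then $\liminf_nr^*(n,B_n)\ge R(w)$. The same holds if the scheduler chooses the $B_n$ predicted jobs itself at time zero.*

### 4.3 Establishing the Optimal Ratio

**Theorem 4.5 (Optimal ratio with partial predictions).**

- *For every $n$ and $B$, ULA has ratio at most $R(B/n)$.*
- *If $B_n/n\to w$, then $r^*(n,B_n)\to R(w)$.*
- *For every $w\in[0,1]$, we have $\sup_nr^*(n,\lceil wn\rceil)=R(w)$, and ULA attains this value.*

*Proof.* An ILA can simulate ULA, so the first two claims follow from Propositions 4.3 and 4.4. The third follows because $R$ is decreasing. ∎

**Remark 4.6 (The price of prediction).** As in Shirali et al. (2024), we can charge predictions to the resource being allocated. Suppose predicting a fraction $w$ of the jobs lowers the machine's speed to $1-pw$, where $0\le p<1$. The best limiting ratio against the full-speed optimum is then $R(w)/(1-pw)$, which is convex in $w$. Its derivatives at the endpoints show that some prediction is worthwhile exactly when $p<2-\sqrt2\approx0.586$. Predicting every job is best exactly when $p\le(6-2\sqrt2)/7\approx0.453$.

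## 5 Imperfect Predictions

We now allow the order within $K$ to be wrong and write $\mathrm{ULA}$ for the resulting cost. For a ranking $\pi$ of all $n$ jobs, let $\eta(\pi)$ be the sum of $|x_i-x_j|$ over the pairs in which $\pi$ puts the longer job first. This is the error measure of Lindermayr and Megow (2022). Running all jobs in the order $\pi$ costs $\mathrm{OPT}+\eta(\pi)$.

**Theorem 5.1 (Smoothness).**

- *If $K$ is ordered by arbitrary predicted sizes $y_j$, then for every $K$,*
$$\mathrm{ULA}-\mathrm{ULA}^*\le(2-w)\,n\sum_{j\in K}|x_j-y_j|.$$
- *If $K$ is ordered by a ranking $\pi$ fixed independently of $K$, then*
$$\mathbb E[\mathrm{ULA}-\mathrm{ULA}^*]\le17\,w\,\eta(\pi).$$

Thus the optimal ratio is compatible with bounded sensitivity to errors, even when only a ranking is available.

To guard against arbitrary errors, we use the time sharing of Purohit et al. (2018), but only inside $K$. For $\beta>0$, unit $K$ spends a fraction $1/(1+\beta)$ of its share on the predicted order and the rest on round robin. Call the resulting cost $\mathrm{ULA}_\beta$.

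**Theorem 5.2 (Robustness).** *Let $\Delta=\mathbb E[\mathrm{ULA}-\mathrm{ULA}^*]$. Then both of the following hold:*

$$\mathbb E\,\mathrm{ULA}_\beta\le\big(R(w)+\beta\min\{R(w),4w\}\big)\mathrm{OPT}+(1+\beta)\Delta,$$

$$\mathbb E\,\mathrm{ULA}_\beta\le\big(2+\min\{2,4w\}/\beta\big)\mathrm{OPT}.$$

With the same time split, Benomar and Perchet (2024) obtain robustness $2+2/\beta$, and the two Switch guarantees of Table 1 are multiplied by $1+\beta$. Theorem 5.2 is at least as good in all three quantities.

## 6 Inequality and the Timing of Predictions

The numbers $s_i$ in Lemma 4.2 belong to the analysis alone. Perturbing them moves weight in the bound from the bulk of the jobs to the longest ones. Let $c_0=24^{-3}$. We do not optimize constants in this section.

**Lemma 6.1.** *Let $0<B<n$, and let $A$ be an integer with $4/(c_0wv)\le A\le n$. Then*

$$\mathbb E\,\mathrm{ULA}^*\le\Big(R(w)-c_0w^2v^2\sqrt{A/n}\Big)\mathrm{OPT}+\frac{v^2}6\Big(\sum_{j\le A}jx_j-T\Big).$$

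**Corollary 6.2 (The worst case requires extreme inequality).** *Let $B_n/n\to w\in(0,1)$ and $G_0<1$. On instances with $G\le G_0$, the ratio of ULA is at most*

$$R(w)-\tfrac34c_0^2\,w^4(1-w)^2(1-G_0)+o(1).$$

*Proof.* By (1), $\sum_{j\le A}jx_j\le AT\le2(A/n)\mathrm{OPT}/(1-G_0)$. Apply Lemma 6.1 with $A=\lfloor h^2n\rfloor$, where $h=\frac32c_0w^2(1-G_0)$. ∎

In the model of Benomar and Perchet (2023), the scheduler may query the sizes of $B$ jobs at any time. Benomar and Perchet (2024) describe a uniform sample at time zero as the optimal querying strategy in that model. The next theorem shows that this is not so when optimality is taken over all schedulers.

**Theorem 6.3 (Reserving predictions helps).** *Let $B_n/n\to w\in(0,1)$. There is a scheduler that queries at most $B_n$ sizes during execution and whose ratio has limit superior strictly below $R(w)$. By Proposition 4.4, no scheduler that makes all its queries at time zero achieves this.*

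The scheduler runs ULA with slightly fewer predictions and spends the rest on the last surviving jobs of $U$. When the longest jobs contribute little to the cost, Lemma 6.1 already gives a gain. When they contribute much, the reserve gives one.

## 7 Discussion

Theorem 4.5 determines the worst-case value of predicting a fraction of a workload. It also gives a setting where a two-level design resembling that of Shirali et al. (2024) is minimax optimal among all algorithms. Inequality plays a different role here. In their setting, inequality between units makes aggregate statistics informative. In ours, inequality among jobs produces the hardest instances and makes the timing of predictions matter.

Several questions remain. We do not determine $r^*(n,B)$ for each finite $n$, and for small $n$ the size-based algorithms of Benomar and Perchet (2024) can beat ULA. The gain proved in Theorem 6.3 is very small, and the optimal ratio with queries during execution is open. We do not claim that the trade-off in Theorem 5.2 is optimal. Job weights, release dates, and multiple machines are natural next cases.

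## A Additional Related Work

Most work on scheduling with predictions assumes that every job is predicted. The trade-off between consistency and robustness in that setting is studied by Purohit et al. (2018), Wei and Zhang (2020), Benomar et al. (2025), Li et al. (2026), and Benomar and Perchet (2026). Our main question arises even when all available predictions are correct. Im et al. (2022) study limited predictions for caching. Casacuberta and Hardt (2026) show that coarse estimates suffice for treatment allocation.

Three of our tools have earlier sources. Virtual time comes from fair queueing (Demers et al., 1989). Cole et al. (2011) express completion-time costs through inner products in their analysis of scheduling games. Averaging over the left-out element of a sample is classical in learning theory (Haussler et al., 1994).

## B Missing Proofs

### Proof of Proposition 4.4

Fix $\alpha\in(\frac12,1)$ and $M>0$. Let $X$ satisfy $\Pr(X>t)=S(t):=(1+t)^{-\alpha}$, and put $m=\int_0^\infty S^2=1/(2\alpha-1)$. In this proof, the sizes are unsorted independent copies of $\min\{X,M\}$.

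The ratio of a scheduler is at least $\mathbb E[\text{cost}]/\mathbb E\,\mathrm{OPT}$, so we may fix its coins. The revealed sizes are independent draws, and given them, so are the others. This is all we use about $K$.

Let $D_{ij}$ be the service that $i$ receives before $j$ finishes plus the service that $j$ receives before $i$ finishes. The cost is at least $\sum_{i<j}D_{ij}$. There are three kinds of pairs.

*Both jobs in $K$.* Here $D_{ij}\ge\min\{x_i,x_j\}$, so $\mathbb ED_{ij}\ge\int_0^MS^2$.

*Both jobs in $U$.* Fix all other sizes and consider the run with $x_i=x_j=M$. For $u<M$, let $a_i,a_j$ be the services of the two jobs when their sum first reaches $u$. If the actual sizes satisfy $x_i>a_i$ and $x_j>a_j$, the actual run agrees with this one up to that moment, and $D_{ij}\ge u$. This event has probability $S(a_i)S(a_j)\ge S(u/2)^2$. Integrating over $u$ gives $\mathbb ED_{ij}\ge2\int_0^{M/2}S^2$.

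*Job $i$ in $U$ and job $j$ in $K$.* Fix all sizes except $x_i$ and consider the run with $x_i=M$. Let $t$ be the service of $i$ when $j$ finishes. If the actual size satisfies $x_i<t$, then $i$ finishes first and $D_{ij}\ge x_i$. If $x_i>t$, then $D_{ij}=t+x_j$. If $t=M$, then $D_{ij}\ge x_i$ always. Hence

$$\mathbb ED_{ij}\ge\mathbb E\min\Big\{g(x_j),\int_0^MS\Big\},\qquad g(x):=\inf_{t\ge0}\Big(\int_0^tS+xS(t)\Big).$$

Since $\int_0^\infty S=\infty$, monotone convergence shows that this bound tends to $\mathbb Eg(X)$ as $M\to\infty$.

We also have $\mathbb E\,\mathrm{OPT}\le nM+\binom n2m$. Letting $n\to\infty$ and then $M\to\infty$ gives

$$\liminf_nr^*(n,B_n)\ge w^2+2(1-w)^2+2w(1-w)\,\mathbb Eg(X)/m.$$

In the definition of $g$, relax the range of $1+t$ to all positive numbers. The minimum is then at $1+t=\alpha x$, which gives

$$g(x)\ge\frac{\alpha^{-\alpha}x^{1-\alpha}-1}{1-\alpha}.$$

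Moreover, $\mathbb EX^{1-\alpha}\ge\mathbb E(1+X)^{1-\alpha}-1=\alpha m-1$. As $\alpha\downarrow\frac12$, we have $m\to\infty$, and so $\liminf\mathbb Eg(X)/m\ge\sqrt2$. The lower bound becomes $R(w)$. ∎

### Proof of Theorem 5.1

Assume $B\ge2$, since otherwise the order is correct. Let $z_k$ and $\hat z_k$ be the sizes run while $k$ jobs of $K$ remain, under the correct and the predicted order. Let $W$ and $\hat W$ be the corresponding service curves. The predicted order increases $L_K$ by

$$\eta_K:=\sum_kk(\hat z_k-z_k),$$

which equals the sum of $|x_i-x_j|$ over the wrongly ordered pairs in $K$.

For $i\in U$, let $s_i$ be the head count of $K$ at virtual time $x_i$ under the correct order. Apply Lemma 4.1 with $s=s_i$ to both orders. It holds with equality for the correct one, so

$$\hat W(x_i)-W(x_i)\le d_i:=\sum_k(\hat z_k-z_k)\Big(1-\frac{s_i}k\Big)_+.$$

By (3),

$$\mathrm{ULA}-\mathrm{ULA}^*\le\eta_K+2\sum_{i\in U}d_i.\tag{6}$$

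*Predicted sizes.* Let $E=\sum_{j\in K}|x_j-y_j|$, and let $\bar y$ list the predictions in decreasing order. Then $\|\hat z-\bar y\|_1=E$. Sorting two vectors does not increase their $\ell_1$ distance, so $\|z-\bar y\|_1\le E$. Since $z$ and $\hat z$ have the same sum,

$$d_i\le\sum_k(\hat z_k-z_k)_+=\tfrac12\|\hat z-z\|_1\le E.$$

A wrongly ordered pair satisfies $|x_i-x_j|\le|x_i-y_i|+|x_j-y_j|$, so $\eta_K\le(B-1)E$. The right side of (6) is therefore at most $(2n-B)E=(2-w)nE$.

*Predicted ranking.* Put $Q_k=\sum_{l\ge k}(\hat z_l-z_l)$. Then $Q_k\ge0$, $Q_1=0$, and $\sum_kQ_k=\eta_K$. For an integer $s\ge0$ and $k\ge2$,

$$\Big(1-\frac sk\Big)_+-\Big(1-\frac s{k-1}\Big)_+\le\frac{\mathbf 1\{s<k\}}k.$$

Summation by parts gives $d_i\le\sum_{k\ge2}Q_k\mathbf 1\{s_i<k\}/k$.

Let $\kappa_i=|\{j\in K:j<i\}|$ and $Z_l=|\{i\in U:\kappa_i<l\}|$. Suppose $\kappa_i\ge3k$. Under the correct order, the head count of $K$ stays at least $k$ until virtual time

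$$\sum_{l\ge k}\frac{z_l}l\ge x_i\sum_{l=k}^{3k}\frac1l>x_i.$$

So $s_i<k$ implies $\kappa_i<3k$, and $\sum_{i\in U}d_i\le\sum_kQ_kZ_{3k}/k$. With $H=\max_{l\ge1}Z_l/l$, inequality (6) gives

$$\mathrm{ULA}-\mathrm{ULA}^*\le(1+6H)\,\eta_K.$$

Now fix a pair that $\pi$ orders wrongly, and condition on both of its jobs lying in $K$. Deleting these two jobs from the list can only increase each $Z_l$. The other $B-2$ jobs of $K$ cut the $u=n-B$ jobs of $U$ into $B-1$ gaps. The vector of gap lengths is uniform among nonnegative integer vectors with sum $u$, and hence exchangeable.

One gap length $Y$ has mean $\mu=u/(B-1)$ and satisfies

$$\mathbb E\,Y(Y-1)=\frac{2u(u-1)}{B(B-1)}\le2\mu^2.$$

The variable $H$ is at most the largest running average of the gap lengths. These averages form a reverse martingale. By Doob's $L^2$ inequality, the conditional mean of $H$ is at most $2\sqrt{\mu+2\mu^2}\le2\sqrt2(\mu+\frac14)$. So the conditional mean of $1+6H$ is at most

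$$17(1+\mu)=\frac{17(n-1)}{B-1}.$$

The pair lies in $K$ with probability $B(B-1)/(n(n-1))$. Multiplying and summing over the wrongly ordered pairs gives $17w\,\eta(\pi)$. ∎

### Proof of Theorem 5.2

We first compare two schedulers inside $K$. Suppose their head counts satisfy $n_K(s)\le n_K^\circ(s/c)$ for all $s$ and some $c\ge1$. Then $L_K\le cL_K^\circ$, and (2) gives $W_K(t)\le cW_K^\circ(t/c)\le cW_K^\circ(t)$. By (3),

$$\text{cost}-L_U\le c\,(\text{cost}^\circ-L_U).\tag{7}$$

If $K$ runs round robin, the whole schedule is round robin. So (7) with $c=1$ gives $\mathrm{ULA}^*\le\mathrm{RR}$. A given pair meets $K$ with probability at most $2w$, and therefore

$$\mathbb E[\mathrm{ULA}^*-L_U]\le\mathbb E[\mathrm{RR}-L_U]\le wT+4wP\le4w\,\mathrm{OPT}.\tag{8}$$

These two expectations are also at most $R(w)\mathrm{OPT}$ and $2\,\mathrm{OPT}$, respectively.

We implement time sharing by simulating the two schedules separately. Each simulation counts only its own service, and idles when its job has already finished in reality. This is possible because the size of a finished job is known. A job finishes no later than in either simulation. Thus (7) holds against the predicted order with $c=1+\beta$, and against round robin with $c=1+1/\beta$. We obtain

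$$\mathrm{ULA}_\beta\le\mathrm{ULA}^*+\beta(\mathrm{ULA}^*-L_U)+(1+\beta)(\mathrm{ULA}-\mathrm{ULA}^*),$$

$$\mathrm{ULA}_\beta\le\mathrm{RR}+(\mathrm{RR}-L_U)/\beta.$$

Taking expectations and using (8) and Proposition 4.3 completes the proof. ∎

### Proof of Lemma 6.1

Set $\epsilon=wv/24$ and $a=A/48^2$. The assumption on $A$ gives $\epsilon a\ge1$. Define the increasing concave functions

$$e(u)=\epsilon\min\{u,\sqrt{au}\},\qquad s(u)=\frac{u+e(u)}{\sqrt2},$$

and use $s_i=s(i-\frac12)$ in (4). Compared with the proof of Lemma 4.2, the two sums in (4) can only decrease. So for every $j$,

$$f_j\le\sqrt2\,j-1+\epsilon j.\tag{9}$$

Now let $A<j\le n$, and put $y=\sqrt2\,j$. Replacing $j-1$ by $j$ in the denominators of (4) can only increase $f_j$. The function $(1-s(u)/j)_+$ is convex, so

$$f_j\le s(j)+\frac1y\int_0^y\big(y-u-e(u)\big)_+\,du.$$

For $u\le y$, the integrand is at most $y-u-e(u)+(u+e(y)-y)_+$. The last term integrates to at most $e(y)^2/2=\epsilon^2ay/2$. Also,

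$$\int_0^ye=\epsilon\Big(\tfrac23\sqrt a\,y^{3/2}-\tfrac16a^2\Big).$$

Since $\frac23\,2^{1/4}-2^{-1/2}>\frac1{12}$, we obtain

$$f_j\le\sqrt2\,j-\frac{\epsilon\sqrt{aj}}{12}+\frac{\epsilon a^2}{6y}+\frac{\epsilon^2a}2\le\sqrt2\,j-1+2\epsilon a-\frac{\epsilon\sqrt{aj}}{12}.$$

As $j>48^2a$, we have $2a\le\sqrt{aj}/24$. As $j\le n$, we have $\sqrt{aj}\ge j\sqrt{A/n}/48$. Hence

$$f_j\le\sqrt2\,j-1-\delta j,\qquad\delta:=\frac{\epsilon}{1152}\sqrt{A/n}\le\epsilon.\tag{10}$$

By (9) and (10), Lemma 4.2 remains true after adding

$$-\delta\sum_jjz_j+2\epsilon\sum_{j\le A}jz_j$$

to its right side. We insert this in (5). The sorted sample satisfies $z_j\le x_j$ and $\mathbb E\sum_jjz_j\ge\frac{(B+1)B}{n(n-1)}\mathrm{OPT}$. So Proposition 4.3 remains true after adding

$$-2\delta wv\,\mathrm{OPT}+\frac{4\epsilon v}w\sum_{j\le A}jx_j=-c_0w^2v^2\sqrt{A/n}\;\mathrm{OPT}+\frac{v^2}6\sum_{j\le A}jx_j$$

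to its right side. The lemma follows because $3-2\sqrt2>\frac16$. ∎

### Proof of Theorem 6.3

Fix a small $\gamma>0$ with $\gamma^5<w$, and let $n$ be large. Put $b=\lfloor\gamma^5n\rfloor$ and $A=\lfloor\gamma^8n\rfloor$. The scheduler has two phases.

1. Query a uniform set $K$ of $B_n-b$ jobs, and run ULA until at most $b$ jobs of $U$ are unfinished.
2. Query those jobs, and finish all jobs in increasing order of remaining size.

Let $w_0=(B_n-b)/n$, $v_0=1-w_0$, and $x'_j=(x_j-x_{b+1})_+$.

*The saving from the second phase.* When this phase starts, each unfinished job of $U$ has received the same service $t_0$. This is the $(b+1)$-th largest size in $U$, so $t_0\le x_{b+1}$. Let $r$ list the remaining sizes in $U$.

The second phase is optimal for the remaining work. It is therefore no worse than the following continuation. Keep the machine shares and the schedule of $K$ from the unmodified run of ULA, but spend the share of $U$ shortest first.

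On a machine of its own, this change would advance each successive completion in $U$ by a nonnegative amount. These amounts sum to $\mathrm{RR}(r)-\mathrm{OPT}(r)=P(r)$. The share of $U$ never exceeds one, so the advances in real time are at least as large. Furthermore,

$$P(r)\ge\sum_{i<j:\ i,j\in U}x'_j.$$

A given pair lies in $U$ with probability at least $v_0^2/2$. So the expected saving over $\mathrm{ULA}^*$ is at least $\frac12v_0^2P(x')$.

*Comparison with Lemma 6.1.* We have $x_j\le x'_j+x_{b+1}$ and $\mathrm{OPT}\ge\frac12b^2x_{b+1}$. Hence

$$\sum_{j\le A}jx_j\le P(x')+T+\Big(\frac{A+1}b\Big)^2\mathrm{OPT}.$$

Insert this in Lemma 6.1, applied with $w_0$, and subtract the saving. The terms in $T$ cancel, and the saving covers the term in $P(x')$. For every instance, the expected cost divided by $\mathrm{OPT}$ is thus at most

$$R(w_0)-c_0w_0^2v_0^2\sqrt{A/n}+\Big(\frac{A+1}b\Big)^2.$$

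As $n\to\infty$, we have $w_0\to w-\gamma^5$, $\sqrt{A/n}\to\gamma^4$, and $(A+1)/b\to\gamma^3$. The bound converges to

$$R(w)-c_0w^2(1-w)^2\gamma^4+O(\gamma^5),$$

which is strictly below $R(w)$ for sufficiently small $\gamma$. ∎
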